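# Lower Bounds for Exact Label Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation gives each of $n$ data points the best-scoring of $c$ labels. Fujiwara and Irie obtain these labels exactly with $O(cnt)$ score computations, where $t$ is the number of iterations per label. This paper asks how much more can be pruned. We fix the damping parameter and assume that every winning label leads by at least $2^{-t}$, so that $O(t+\log n)$ iterations suffice.

On Gaussian $k$-NN graphs with $k\ge Kct$ and $t\ge K\log k$, for a constant $K$, every randomized algorithm needs $\Omega(cnt/\log k)$ score computations in the worst case. This holds even if it may propagate arbitrary vectors at arbitrary nodes and all other work is free. Conversely, $O(cnt/\log(ct))$ score computations suffice in expectation when $t\ge\log n$ and $ct\ge\log^3n$.

For constant $k$ we count the bits sent along edges instead. We prove that $\Omega(cnt)$ bits are necessary for $k=11$ and $c\le t$, which is tight when $t\ge\log n$. Both lower bounds are unconditional.

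## 1. Introduction

Graph-based semi-supervised learning infers missing labels from a few known ones and a similarity graph. In label propagation (Zhou et al., 2003), each label defines a linear system whose solution gives every node a score. A node receives the label with the highest score.

Fujiwara & Irie (2014) observed that the winner can be known before the scores have converged. They enclose the scores in intervals and stop updating a label once it is decided at every node. With $t$ iterations per label, this takes $O(cnt)$ *score computations*, each a weighted sum over the neighbors of one node.

One could go much further in this direction, by pruning single nodes, propagating random mixtures of labels, or reusing the work on one label for the others. The output has only $\log c$ bits per node, so it is not evident that the factors $c$, $n$ and $t$ must multiply.

This paper shows that they must, in two models. We fix the damping parameter and let $t$ measure the difficulty of an instance through its margin $2^{-t}$.

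- If $k\ge Kct$ and $t\ge K\log k$, then $\Omega(cnt/\log k)$ score computations are necessary (Theorem 1). Some condition on $k$ is unavoidable, since $O(nk)$ score computations reveal the whole graph.
- If $t\ge\log n$ and $ct\ge\log^3n$, then $O(cnt/\log(ct))$ suffice in expectation (Theorem 2). When both theorems apply and $k\le(ct)^{O(1)}$, exactly one logarithmic factor can be saved.
- If $k=11$ and $c\le t$, then any algorithm that passes messages along edges must send $\Omega(cnt)$ bits. This is tight for $t\ge\log n$ (Theorem 3).

The closest earlier lower bounds concern a single linear system accessed through matrix–vector products. Braverman et al. (2020) treated randomized algorithms. Dereziński et al. (2026), extending Chewi et al. (2024), proved the optimal bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for positive definite systems with condition number $\kappa$; see also Shamir (2026). These results require a numerical output, use matrices that need not come from graphs, and do not allow part of a product to be bought more cheaply. Finer queries were studied by Rashtchian et al. (2020) for other matrix problems, and by Kacham & Woodruff (2023), who bound the number of adaptive rounds in low-rank recovery. In networks, Sami & Twigg (2008) bound the communication needed for stationary probabilities and their ranking, and Forster et al. (2020) bound the rounds needed for one Laplacian system. We know of no earlier lower bound for labels that grows with the product $cnt$.

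Section 2 fixes the model. Section 3 constructs the hard instances and proves the three theorems. Section 4 discusses their scope, and Section 5 concludes.

## 2. Preliminary

Table 1 collects the notation.

*Table 1. Main symbols.*

| Symbol | Meaning |
|---|---|
| $n,\ c,\ k$ | Numbers of nodes, labels and nearest neighbors, with $2\le c\le n$ |
| $2^{-t}$ | Lower bound on the margin |
| $W,\ D,\ S$ | Weight matrix, degree matrix, and $D^{-1/2}WD^{-1/2}$ |
| $Y,\ F$ | Initial label matrix and score matrix |
| $X$ | Hidden Gaussian matrix of order $d$ |
| $N$ | Number of linear measurements of $X$ |

In a Gaussian $k$-NN graph, neighboring points have weight $W_{ij}=\exp(-|x_i-x_j|^2/2\sigma^2)$. We set $Y_{il}=1$ if $x_i$ is a *seed* of label $l$, that is, initially labeled $l$, and $Y_{il}=0$ otherwise. The scores $f(x_i|l)$ are the entries of
$$F=(1-\alpha)(I-\alpha S)^{-1}Y .$$
The parameter $\alpha\in(0,1)$ is fixed, and constants may depend on it. Logarithms are binary unless written $\ln$.

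**Definition 1 (Margin)** *An instance has margin $\gamma$ if, at every node, the highest score exceeds all others by at least $\gamma$.*

**Definition 2 (Score computation)** *A score computation takes a node $i$ and any $z\in\mathbb R^n$, and returns $\sum_jS_{ij}z_j$. An algorithm knows $Y$, $D$, $t$ and the edge set, and accesses the weights only by adaptive score computations. All other work is free.*

After $\tau$ iterations, the intervals of Fujiwara and Irie have width at most $\alpha^\tau n^{O(1)}$. This remains true if the row maxima of $S$ in their upper bound are replaced by 1. Hence, for margin $2^{-t}$ with $t\ge\log n$, their intervals separate the labels after $O(cnt)$ score computations. Definition 2 also covers Gauss–Seidel updates, block Krylov methods, sketches across labels, and the reading of single edges.

The next lemma lets us describe instances by their weights alone.

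**Lemma 1 (Realization)** *For any $\sigma>0$, every $k$-regular graph with weights in $[w_0,w_1]\subset(0,\infty)$ is a Gaussian $k$-NN graph, up to a common factor in the weights that depends only on $k,w_0,w_1$.*

**Proof** Put $\ell_e=1+\ln(W_e/w_0)$ and $\rho=k(1+\ln(w_1/w_0))$. Use one coordinate per edge and one per node. Give $x_i$ the entry $\sigma\sqrt{\ell_e}$ for each incident edge $e$, and use its own coordinate to make $|x_i|^2=\sigma^2\rho$. Squared distances are then $2\sigma^2(\rho-\ell_e)$ on edges and $2\sigma^2\rho$ elsewhere. □

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, $\pi_{\mathcal M}$ for orthogonal projection onto $\mathcal M$, and $\operatorname{sym}A=(A+A^T)/2$. We use two standard facts (Ledoux, 2001; Vershynin, 2018).

- *Concentration.* Let a Gaussian vector have covariance at most $2I$. A 1-Lipschitz function of it has variance at most 2, and deviates from its mean by more than $r$ with probability at most $2e^{-r^2/4}$. The same tail bound holds for its distance to a set of probability at least $1/2$.
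- *Nets.* The unit sphere of $\mathbb R^p$ contains a set of at most $9^p$ points on which every linear map and every quadratic form attains at least half of its norm.

## 3. Proposed construction

Section 3.1 outlines the argument. Sections 3.2 to 3.4 establish the lemmas, from which Section 3.5 derives the bounds on score computations. Section 3.6 treats constant $k$.

### 3.1. Ideas

We hide a Gaussian matrix $X$ in the edge weights. Each score computation is a linear measurement of $X$, so $X$ stays Gaussian given everything the algorithm has seen.

The main difficulty is that one measurement may help many labels at many levels of precision. We therefore introduce an observer who magnifies any combination of labels whose residual has become small. We show that each magnification raises a bounded log-determinant potential, while one measurement lowers it by only $O(\log d)$. This limits the total precision gained over all labels.

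We then pass from scores to labels. When scores are nearly tied, a small translation of $X$ preserves all answers but changes a winner.

The observer's noisy observations are in the spirit of stochastic localization (Eldan, 2013), and the magnification resembles the rescaling of Forster (2002).

### 3.2. Rescaling process

Let $\varepsilon>0$ be a small absolute constant and let $d$ be sufficiently large. Let $X$ be a standard Gaussian vector in the space $\mathbb S_0$ of symmetric $d\times d$ matrices with zero diagonal. Set
$$\eta=d^{-7},\qquad h=d^{-2},\qquad \lambda=\eta^2/24,\qquad R(X)=(I-\eta X)^{-1}.$$
Let $Z(X)$ consist of the first $p$ columns of $R(X)$, and $\phi(X)$ of its first $p$ diagonal entries. Fix a deterministic algorithm that makes $N$ adaptive measurements $\langle M,X\rangle$ with arbitrary matrices $M$, where
$$(p+N/d)\ln d\le\varepsilon d.\tag{1}$$

The observer holds an invertible $p\times p$ matrix $T$, initially $I$. Given the observer's history, $X$ is Gaussian with mean $\bar X$ and covariance $P\preceq I$. We regard $P$ as an operator on all symmetric matrices, so initially $\operatorname{tr}(I-P)=d$. Put
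$$U=Z(X)T,\qquad V=Z(\bar X)T,\qquad \Gamma=(X-\bar X)V.$$
The observer knows $V$ but not $U$. The resolvent identity gives
$$U=V+\eta R(X)\Gamma.\tag{2}$$

For any $d\times p$ matrix $A$, define the linear map $L_A(E)=(P^{1/2}E)A$ on symmetric matrices, and let $C_A=L_AL_A^*$. Define the symmetric $p\times p$ matrix $\Sigma_A$ by
$$a^T\Sigma_Aa=\frac1d\sum_{i=1}^d\langle e_ia^T,\,C_A(e_ia^T)\rangle .$$
Given the history, $\Gamma$ is a centered Gaussian with covariance $C_V$, and $\mathbb E\,\Gamma^T\Gamma=d\Sigma_V$. Also
$$L_U^*A=P^{1/2}\operatorname{sym}(AU^T),\qquad \|L_U-L_V\|\le\|U-V\|.\tag{3}$$
When composed with these operators, a $p\times p$ matrix acts on $\mathbb R^{d\times p}$ by right multiplication.

**Definition 3 (Observer)** *If $\Sigma_V\succeq I/8$, the observer performs the algorithm's next measurement, or stops if none is left. Otherwise it zooms, as follows. Let $\Pi$ project onto the eigenvectors of $\Sigma_V$ with eigenvalue below $1/8$. The observer sees $\sqrt h\,XV\Pi$ plus independent standard Gaussian noise, and replaces $T$ by $T\Lambda$, where $\Lambda=(I+h\Pi)^{1/2}$.*

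Zooms do not affect the algorithm. Call a state *regular* if
$$|\bar X|\le2d,\qquad\|C_V\|\le2,\qquad\Sigma_V\succeq I/32,\qquad\operatorname{tr}(I-P)\le17\varepsilon d^2 .$$
In a regular state, the unknown term in (2) points mostly in directions that have not been measured.

**Lemma 2 (Fresh directions)** *In a regular state, except with conditional probability $e^{-\Omega(d)}$, either $|X|>d$ or both of the following hold.*

*(i) For every unit $a\in\mathbb R^p$, $\ \sum_i\langle e_ia^T,\,C_U(\lambda I+C_U)^{-1}(e_ia^T)\rangle\ge d/2$.*

*(ii) For every $B$ in $\mathcal B=\{T^{-1}\operatorname{diag}(b)T^{-T}:b\in\mathbb R^p\}$, $\ |P^{1/2}(UBU^T)|\ge\eta^2|B|$.*

**Proof** Let $\mathcal M$ be spanned by the eigenvectors of $P$ with eigenvalue below $1/2$ and by all matrices $\operatorname{sym}(AV^T)$. This space is determined by the history, and $\dim\mathcal M\le35\varepsilon d^2$. Every symmetric $E$ satisfies
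$$\operatorname{dist}(E,\mathcal M)\le\sqrt2\,|P^{1/2}E|.\tag{4}$$
Let $Q=\sum_jM_j^2$ for an orthonormal basis $(M_j)$ of $\mathcal M$. For any orthonormal basis $(w_i)$ of $\mathbb R^d$,
$$\xi^TQ\xi=\sum_i|\pi_{\mathcal M}\operatorname{sym}(w_i\xi^T)|^2 .$$
Thus $\|Q\|\le d$, and $\operatorname{tr}Q=\dim\mathcal M$. We claim that, except with probability $e^{-\Omega(d)}$:

(a) $(d/64)I\preceq\Gamma^T\Gamma\preceq3dI$;

(b) $\|Q^{1/2}\Gamma\|\le d/1000$;

(c) $|\pi_{\mathcal M}(\Gamma B\Gamma^T)|\le(d/1000)|B|$ for all $B\in\mathcal B$.

Fix a unit vector $b$. Concentration of $|\Gamma b|$ puts $|\Gamma b|^2$ within $d/128$ of $d\,b^T\Sigma_Vb$. The function $|Q^{1/2}\Gamma b|$ is $\sqrt d$-Lipschitz and has second moment at most $70\varepsilon d^2$, so concentration bounds it by $d/2000$.

Next fix $B\in\mathcal B$ with $|B|=1$. For symmetric $M$ with $|M|=1$, the quadratic form $\langle M,\Gamma B\Gamma^T\rangle$ has matrix $M\otimes B$. This matrix has Frobenius norm 1 and trace norm at most $\sqrt{dp}$. So the form has variance at most 8, and mean at most $2\sqrt{dp}$ in absolute value. Hence
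$$\mathbb E|\pi_{\mathcal M}(\Gamma B\Gamma^T)|^2\le8\dim\mathcal M+4dp=O(\varepsilon d^2).$$
With probability at least $1/2$, therefore, (a) holds and $|\pi_{\mathcal M}(\Gamma B\Gamma^T)|\le d/4000$. This function is $4\sqrt d$-Lipschitz on the set where (a) holds, so on that set concentration bounds it by $d/2000$.

Each of these estimates fails with probability $e^{-\Omega(d)}$, with a constant independent of $\varepsilon$. Since $p\le\varepsilon d$, union bounds over nets prove (a)–(c). Assume them, and assume $|X|\le d$, so that $\|R(X)-I\|\le2d^{-6}$.

For (ii), equation (2) shows that $UBU^T$ equals $\eta^2R\Gamma B\Gamma^TR$ modulo $\mathcal M$. By (a) and (c), its distance from $\mathcal M$ is at least $\eta^2(d/64-d/1000-1)|B|$. Now apply (4).

For (i), let $\mathcal K$ be spanned by the eigenvectors of $C_U$ with eigenvalue at most $3\lambda$. For $A\in\mathcal K$, equations (3) and (4) give $\operatorname{dist}(\operatorname{sym}(AU^T),\mathcal M)\le\eta|A|/2$. By (2),
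$$\operatorname{dist}(\operatorname{sym}(A\Gamma^T),\mathcal M)\le|A|.$$
Put $\xi=\Gamma(\Gamma^T\Gamma)^{-1}a$. Then $\Gamma^T\xi=a$, $|\xi|^2\le64/d$ and $\xi^TQ\xi\le0.064^2$. For a unit vector $w$ orthogonal to the columns of $\Gamma$,
$$\tfrac12\langle A,wa^T\rangle=\langle\operatorname{sym}(A\Gamma^T),\operatorname{sym}(w\xi^T)\rangle\le|A|\left(\sqrt{3d}\,|\pi_{\mathcal M}\operatorname{sym}(w\xi^T)|+|\xi|\right).$$
This bounds $|\pi_{\mathcal K}(wa^T)|$. Summing squares over an orthonormal basis that contains $d-p$ such vectors gives
$$\sum_i|\pi_{\mathcal K}(e_ia^T)|^2\le p+24d\,\xi^TQ\xi+8d|\xi|^2\le d/3 .$$
Since $C_U(\lambda I+C_U)^{-1}\succeq\frac34(I-\pi_{\mathcal K})$, statement (i) follows. □

Our potential is $\Psi=\ln\det(I+C_U/\lambda)$. We also write $\mu(\Sigma)=\min\{\lambda_{\min}(\Sigma),1/16\}$. A superscript $+$ means that the covariance after the step is used.

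**Lemma 3 (Effect of a zoom)** *Suppose that $\|C_V\|\le1+h$ and that Lemma 2(i) holds. A zoom with $\operatorname{rank}\Pi=r$ has the following effects.*

1. *$\|L^+_{V\Lambda}\|\le\max\{1,\|L_V\|\}$.*
2. *$\mu(\Sigma^+_{V\Lambda})\ge\mu(\Sigma_V)-O(h^2)$.*
3. *$\operatorname{tr}(I-P)$ grows by at most $hdr/8$, and $\Psi$ grows by at least $hdr/8$.*

**Proof** Let $\Theta=L_V^*\Pi L_V$, so that $\operatorname{tr}\Theta=d\operatorname{tr}(\Pi\Sigma_V)\le dr/8$. Gaussian conditioning gives
$$P^+=P^{1/2}(I+h\Theta)^{-1}P^{1/2},\qquad C^+_{A\Lambda}=\Lambda L_A(I+h\Theta)^{-1}L_A^*\Lambda .$$
The first formula proves the trace bound. Statement 1 follows from
$$L_V^*\Lambda^2L_V=L_V^*L_V+h\Theta\preceq\max\{1,\|L_V\|^2\}(I+h\Theta).$$

With $C=C_V$ we have $C^+_{V\Lambda}=C+h\dot C+O(h^2)$, where $\dot C=\frac12(\Pi C+C\Pi)-C\Pi C$. Moreover,
$$\Pi\dot C\Pi=\Pi C\Pi-(\Pi C\Pi)^2\succeq-2hI .$$
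Let $a$ be a unit vector and $s=|a-\Pi a|$. Since $\Sigma_V\succeq I/8$ on the kernel of $\Pi$,
$$a^T\Sigma^+_{V\Lambda}a\ge\mu(\Sigma_V)+s^2/16-O(hs)-O(h^2)\ge\mu(\Sigma_V)-O(h^2).$$
This is statement 2.

Finally, by the identity $\det(I+AB)=\det(I+BA)$,
$$e^{\Psi^+}=\frac{\det(I+h\Theta+L_U^*\Lambda^2L_U/\lambda)}{\det(I+h\Theta)}\ge e^{\Psi-h\operatorname{tr}\Theta}\det\!\big(I+h\Pi C_U(\lambda I+C_U)^{-1}\Pi\big).$$
By Lemma 2(i) and $\ln(1+x)\ge x/2$ on $[0,1]$, the last determinant is at least $e^{hdr/4}$. □

Let $J_X$ be the derivative of $\phi$ at $X$. Let $\mathcal L\subseteq\mathbb S_0$ be the subspace orthogonal to all the measurements that the algorithm makes on $X$. The next lemma says that, on this subspace, many of the values $\phi_l$ remain free to move.

**Lemma 4 (Undetermined scores)** *Under (1), except with probability $e^{-\Omega(d)}$, the restriction of $J_X$ to $\mathcal L$ has at least $p/2$ singular values of size at least $d^{-261(1+N/(pd))}$.*

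**Proof** Run the observer for at most $d^3$ steps, aborting if $|\bar X|>2d$. By concentration and a union bound, except with probability $e^{-\Omega(d)}$, every state satisfies
$$|X|\le d,\qquad|X-\bar X|\le d,\qquad|\Gamma|\le d\|L_V\|,$$
and every regular state satisfies both conclusions of Lemma 2. We work on this event, on which there is no abort.

Let $\omega$ be the sum of $hr$ over the zooms so far. We show by induction that, after $j$ steps,
$$\|L_U\|\le1+O((j+1)d^{-6}),\qquad\mu(\Sigma_U)\ge\tfrac1{16}-O(jd^{-4}),\qquad\omega\le120(p+N/d)\ln d .$$
This holds initially, because $V$ has orthonormal columns, $\Sigma_V=\frac{d-1}{2d}I$ and $\|U-V\|\le2d^{-6}$.

Suppose it holds now. By (2) and (3),
$$\|U-V\|\le2d^{-6}(\|L_U\|+\|U-V\|),$$
so $\|U-V\|=O(d^{-6})$. Hence $\|C_V\|\le1+h$ and $\Sigma_V\succeq I/32$. A measurement lowers $P$ by a positive semidefinite operator of rank at most one. Together with Lemma 3, this gives
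$$\operatorname{tr}(I-P)\le d+N+d\omega/8\le17\varepsilon d^2 .$$
The state is therefore regular.

If the next step is a zoom, $U$ becomes $U\Lambda$. The first two bounds follow from Lemma 3, since passing between $U$ and $V$ costs $O(d^{-6})$.

If the next step is a measurement, $C_U$ decreases by an operator of rank at most one and norm at most 2. Then $\|L_U\|$ does not grow. The matrix $\Sigma_U$, which was at least $(1/8-O(d^{-6}))I$, loses at most $2/d$ in norm. The potential loses at most $\ln(1+2/\lambda)\le15\ln d$.

In both cases $\Psi$ started nonnegative and is now at most $15dp\ln d$. Thus $d\omega/8\le15(dp+N)\ln d$, which completes the induction.

The number of steps is at most $N+\omega/h<d^3$, so the observer finishes. At that time $P\preceq\pi_{\mathcal L}$. For $b\in\mathbb R^p$ and $B=T^{-1}\operatorname{diag}(b)T^{-T}$, the gradient of $\langle b,\phi\rangle$ is $\eta UBU^T$. Lemma 2(ii) gives
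$$|\pi_{\mathcal L}J_X^*b|^2\ge\eta^6|B|^2=\eta^6\,b^T(G\circ G)b,$$
where $G=(TT^T)^{-1}$ and $\circ$ is the entrywise product.

We have $G\preceq I$ and $\det G\ge e^{-\omega}$. Therefore $G\circ G\preceq I$, and Oppenheim's inequality gives $\det(G\circ G)\ge(\det G)^2\ge e^{-2\omega}$ (Horn & Johnson, 2013). So at least $p/2$ eigenvalues of $G\circ G$ are at least $e^{-4\omega/p}$. The corresponding singular values are at least $d^{-21}e^{-2\omega/p}$, as required. □

### 3.3. From scores to signs

In Sections 3.3 and 3.4, $k$ is odd, $k\ge Kct$ and $t\ge K\log k$. We write $o(1)$ for quantities that tend to zero as $K$ grows. Set
$$p=c-1,\qquad d=\frac{k+1}2-c,\qquad g=2^{-t/11},\qquad N=\Big\lfloor\frac{pdt}{10^4\log d}\Big\rfloor .$$
Then $d\ge k/4$, $g\le d^{-K/11}$ and $pt\le4d/K$. For large $K$, condition (1) holds and the singular values in Lemma 4 are at least $2g$.

Let $\zeta\in\mathbb R^p$ be an independent standard Gaussian vector, and define the thresholds
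$$\theta=\phi(X)-g^4\zeta .$$
The thresholds reveal the leading digits of $\phi(X)$. The next digit nevertheless stays hard to predict.

**Lemma 5 (Undetermined signs)** *An algorithm that receives $\theta$ and makes at most $N$ linear measurements of $X$ misreports the sign of some $\zeta_l$ with probability at least $\epsilon_0=e^{-800}/12$.*

**Proof** We may fix the algorithm's random choices. Lemma 4 then applies for each fixed $\theta$. The density of $\theta$ given $X$ is at most $g^{-4p}$, and $\theta\in[0,2]^p$ with probability $1-o(1)$. Under the joint law, the conclusion of Lemma 4 therefore fails with probability at most
$$(2g^{-4})^pe^{-\Omega(d)}+o(1)=o(1).$$

Tile $\mathbb S_0$ by cubes of side $g^2/d$. Call $(X,\theta)$ *good* if that conclusion holds, $|X|\le d$, $|\zeta|^2\le4p$, and $X$ is farther than $32g^3$ from the boundary of its cube. The last condition fails with probability $O(d^3g)$. So the pair is good with probability at least $1/2$.

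Take a good pair. Let $J$ be the derivative of $\phi$ at the center of the cube, restricted to $\mathcal L$. The derivative varies by at most $g^2$ over the cube, so $J$ has at least $p/2$ singular values of size at least $g$. Let $\Pi$ project onto all its left singular vectors with singular value at least $g$.

At least $p/3$ indices $l$ have $\Pi_{ll}\ge1/4$. Since $|\zeta|^2\le4p$, at least $p/6$ indices satisfy
$$\Pi_{ll}\ge1/4,\qquad|\zeta_l|\le7,\qquad|(\Pi\zeta)_l|\le7.\tag{5}$$
For such an $l$, let $s_l\in\{\pm1\}$ be the reported sign. Put $v=-32s_l\Pi e_l$, and let $u\in\mathcal L$ be the shortest solution of $Ju=g^4v$. Then $|u|\le32g^3$.

Replace $X$ by $X+u$ and keep $\theta$. The cube, the answers and the output do not change. The vector $\zeta$ becomes $\zeta'=\zeta+v+e$ with $|e|\le32g$. Hence
$$s_l\zeta_l'\le7-8+32g<0,$$
and the algorithm errs on the new pair. Moreover, $|\zeta'|^2\le|\zeta|^2+1500$ and $|X+u|^2\le|X|^2+1$. So the joint density is multiplied by at least $e^{-800}$.

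For fixed $\theta$, the matrices with a given sequence of answers form an affine space parallel to $\mathcal L$, on which the prior of $X$ conditions to a standard Gaussian. For fixed $l$, the shift $u$ is constant on the intersection of this space with a cube. These intersections are disjoint, and translation preserves volume in each of them. The error probability is therefore at least $e^{-800}\Pr[\text{the pair is good and (5) holds for }l]$. Averaging over $l$ proves the lemma. □

### 3.4. Hard graphs

We use the index set $\{0,1,\dots,d,q_1,\dots,q_p\}$, which has $(k+1)/2$ elements, and extend $X$ by zeros. Let $H_1$ be the symmetric matrix with entry 1 at $(q_l,l)$ and entry $\theta_l$ at $(q_l,0)$ for each $l$, and no other nonzero pairs. Let $\Xi$ be symmetric with zero diagonal and independent entries uniform on $[-1,1]$. Put
$$H=\eta X+g^5H_1+g^{10}\Xi .$$
We encode this signed matrix by positive weights, using the standard two-fold lift (see Bilu & Linial, 2006).

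**Definition 4 (Cluster)** *A cluster is the complete graph on the $k+1$ nodes $(i,s)$, $s=\pm1$, with weights*
$$W_{(i,s),(j,s')}=1+ss'\,\frac{k+\alpha}{2\alpha}H_{ij}.$$
*The labels are $0,\dots,p$, and the seed of label $l$ is $(l,+1)$.*

**Lemma 6 (Labels of a cluster)** *With probability $1-o(1)$, all weights lie in $[1/2,2]$, the margin is at least $2^{-t}$, and each node $(q_l,+1)$ receives label $l$ if $\zeta_l>0$ and label 0 otherwise.*

**Proof** With probability $1-o(1)$ we have $|X|\le d$, $\theta\in[0,2]^p$ and $|\zeta_l|\ge d^{-2}$ for all $l$. The weights are then $1+O(d^{-5})$. Every degree equals $k$, and
$$I-\alpha S=\frac{k+\alpha}{k}\left[I-\frac{\alpha}{k+\alpha}\mathbf 1\mathbf 1^T-\frac12\begin{pmatrix}H&-H\\-H&H\end{pmatrix}\right].$$
The last two terms have orthogonal ranges. With $G=(I-H)^{-1}$, it follows that
$$f((i,s)|l)=\text{const}+\frac{(1-\alpha)k}{k+\alpha}\Big(\mathbf 1[(i,s)=(l,+1)]+\frac s2(G-I)_{il}\Big).$$

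Expanding $G$ about $R(X)\oplus I$ gives, for $1\le m\le p$,
$$G_{q_l,m}=g^5R_{lm}+O(dg^{10}),\qquad G_{q_l,0}=g^5\theta_l+O(dg^{10}).$$
Since $R=I+o(1)$, only labels $l$ and 0 can win at $(q_l,+1)$. Their entries differ by $g^9\zeta_l+O(dg^{10})$, which has the sign of $\zeta_l$.

For the margin, fix a node $(i,s)$ and two labels $l\ne m$, named so that $l\ne i$. The derivative of $G_{il}-G_{im}$ with respect to $\Xi_{il}$ is $(1+o(1))g^{10}$. So the two scores lie within $g^{11}=2^{-t}$ of each other with probability $O(g)$. A union bound over $O(d^3)$ choices finishes the proof. □

### 3.5. Theoretical analyses

We now bound the number of score computations from both sides.

**Theorem 1 (Necessary score computations)** *There is a constant $K=K(\alpha)$ with the following property. Let $c\ge2$, let $k\ge Kct$ be odd, let $t\ge K\log k$, and let $n$ be a multiple of $k+1$. Suppose that a randomized algorithm finds all labels with probability at least $2/3$ on every Gaussian $k$-NN instance with $n$ nodes, $c$ labels and margin $2^{-t}$. Then on some such instance it makes $\Omega(cnt/\log k)$ score computations in expectation. For $n=k+1$, the bound holds even for arbitrary linear measurements of $S$.*

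**Proof** Let $q$ be the worst-case expected cost. Repeating the algorithm a constant number of times and taking the most frequent output reduces its error to $\epsilon_0/4$.

Take $b=n/(k+1)$ independent clusters, each conditioned on the event of Lemma 6. By Lemma 1, their disjoint union is a valid instance. Some cluster receives $O(q/b)$ score computations in expectation.

Given the sign problem of Lemma 5, place its cluster at that position, and sample $\Xi$ and the other clusters privately. The degrees and the edge set do not depend on $X$. A score computation in the chosen cluster is an affine function of $X$, so one measurement answers it. Stop after $N$ measurements, and otherwise read the signs from the labels. Lemmas 5 and 6 and Markov's inequality give
$$\epsilon_0\le\epsilon_0/4+o(1)+O\big(q/(bN)\big).$$
Hence $q=\Omega(bN)=\Omega(cnt/\log k)$. When $b=1$, the same simulation answers any linear measurement of $S$. □

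The logarithm in Theorem 1 cannot be removed. To show this, we precondition with a sampled graph, an idea that goes back to Spielman & Teng (2004).

**Theorem 2 (Sufficient score computations)** *Let $t\ge\log n$ and $ct\ge\log^3n$. There is a randomized algorithm that, on every undirected loopless graph with nonnegative weights, positive degrees and margin $2^{-t}$, always returns the exact labels and makes $O(cnt/\log(ct))$ score computations in expectation.*

**Proof** Write $D_i=D_{ii}$. One score computation gives the total weight from $i$ to any set of nodes. By binary search, $O(\log n)$ of them sample a neighbor $j$ with probability $W_{ij}/D_i$.

Draw $s$ samples at every node, and let $\hat S$ be the sum over all samples $(i,j)$ of
$$\frac1s\cdot\frac{\sqrt{D_iD_j}}{D_i+D_j}\,(e_ie_j^T+e_je_i^T).$$
Then $\mathbb E\hat S=S$, and each centered term has norm at most $1/s$. The sum of the expected squares of the terms is diagonal, with entries $s^{-1}\sum_jW_{ij}/(D_i+D_j)\le1/s$. For $\epsilon\le1$, the matrix Bernstein inequality (Tropp, 2012) gives
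$$\Pr[\|\hat S-S\|>\epsilon]\le2ne^{-3s\epsilon^2/8}.$$
Put $\rho=(ct)^{-1/8}/2$ and $\epsilon=(1-\alpha)\rho/2$. Some $s=O((ct)^{1/4}\log n)$ makes this probability at most $1/2$. The sampling then takes $O(n(ct)^{11/12})$ score computations.

For each column $y$ of $Y$, start from $z=0$ and repeat
$$r=(1-\alpha)y-(I-\alpha S)z,\qquad z\leftarrow z+(I-\alpha\hat S)^{-1}r .$$
Each iteration takes $n$ score computations. Whatever $\hat S$ is, a vector $z$ with residual $r$ encloses the true scores in the intervals $z_i\pm|r|/(1-\alpha)$.

If $\|\hat S-S\|\le\epsilon$, each iteration multiplies $|r|$ by at most $\rho$. The intervals then separate all winners after $O(t/\log(ct))$ iterations. If they have not done so by then, or if $I-\alpha\hat S$ is singular, restart. The expected number of attempts is at most two. □

### 3.6. Extension

For constant $k$, an algorithm with free side computation can read the graph with $O(n)$ score computations. We therefore measure the information that has to travel along edges.

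Each node is now a processor. It knows $t$, $Y$, the edge set, and its own rows of $W$ and $S$, and it must output its own label. Processors share random bits and send nonempty bit strings to their neighbors. Delivery is asynchronous, so silence carries no information. The cost is the expected total number of bits, in the worst case over instances and delivery orders.

We reduce from a two-party problem. Let $M=4^m$ with $m$ large. Draw independently and uniformly $x,y\in\{1,\dots,M\}$, $v\in\{1,\dots,M^2\}$ and $s\in\{\pm1,\dots,\pm M^{3/2}\}$, and set $u=xy+v-s$. Alice holds $(x,u)$ and Bob holds $(y,v)$. They want the sign of $s$.

The hardness of such point–halfplane problems was discovered by Hatami et al. (2020). We prove a spectral version, which passes to many copies as in Shaltiel (2003).

**Lemma 7 (Many signs)** *Finding the signs of $p$ independent instances with probability at least $0.6$ takes $\Omega(pm)$ bits.*

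**Proof** Let $\chi(s)=\operatorname{sgn}(s)/(2M^{3/2})$ for $|s|\le M^{3/2}$, and zero elsewhere. The matrix of probabilities times signs is
$$A_{(x,u),(y,v)}=M^{-4}\chi(xy+v-u).$$
Extending $u,v$ to all integers and taking Fourier transforms gives
$$\|A\|\le M^{-4}\sup_{|\nu|\le1/2}|\hat\chi(\nu)|\,\|E_\nu\|,\qquad E_\nu=(e^{2\pi i\nu xy})_{x,y}.$$
Here $\|E_\nu\|\le M$ and $|\hat\chi(\nu)|\le\min\{1,\ 2\pi M^{3/2}|\nu|,\ (2M^{3/2}|\nu|)^{-1}\}$.

So the product is $O(M^{3/4})$ unless $M^{-7/4}\le|\nu|\le1/(2M)$. In that range the off-diagonal entries of $E_\nu E_\nu^*$ have modulus at most $1/(2|\nu||x-x'|)$, which gives $\|E_\nu\|^2=O(M^{7/4}\log M)$. Hence $\|A\|\le M^{-3.1}$.

The matrix $A$ has at most $5M^3$ rows and $M^3$ columns. The sum of $A^{\otimes p}$ over any rectangle is thus at most $(\sqrt5M^{-0.1})^p$ in absolute value. A $b$-bit protocol for the product of the signs has at most $2^b$ rectangles, and it must achieve correlation $0.2$. This forces $b=\Omega(pm)$. □

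**Theorem 3 (Communication cost)** *Let $t$ exceed a constant depending on $\alpha$, and let $c$ be a power of two with $2\le c\le t$. There is an $n_0=O(t)$ such that the following holds for every multiple $n$ of $n_0$. Finding all labels with probability at least $2/3$ on Gaussian 11-NN instances with $n$ nodes, $c$ labels and margin $2^{-t}$ requires $\Omega(cnt)$ bits. Conversely, $O(cn(t+\log n))$ bits suffice on every bounded-degree instance with this margin.*

**Proof** Let $p=c/2$ and $m=\lfloor t/K_1\rfloor$ for a large constant $K_1$. For large $t$ we have $c\le2^m$.

*Encoding.* The labels are the pairs $(l,\pm)$ with $l\le p$. From $p$ instances of the two-party problem, form
$$\hat a_{l,\pm}=(2l,\ l^2,\ \pm x_l,\ \pm1,\ \mp u_l),\qquad\hat b_j=(jM^3,\ -M^3,\ y_j,\ v_j,\ 1).$$
Their inner product is $M^3(j^2-(j-l)^2)\pm(x_ly_j+v_j-u_l)$. For fixed $j$, it is largest at the label $(j,\operatorname{sgn}s_j)$, with a lead of at least 2.

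Define $a=(\mathbf 1+\hat a/M^4,\ \mathbf 1-\hat a/M^4)\in[1/2,3/2]^{10}$, and define $b$ likewise. Then $\langle a,b\rangle=10+2M^{-8}\langle\hat a,\hat b\rangle$.

*Graph.* A *channel* consists of a left complete binary tree with $c$ leaves and a right one with $p$ leaves, whose roots are joined by a path of $m$ edges. All its weights are 1. Take ten channels and a small $\beta>0$.

Join the seed of each label to its own left leaf in channel $i$ with weight $\beta a_i$. Join a node $q_j$ to right leaf $j$ of channel $i$ with weight $\beta(b_j)_i$. Give every node with $r$ neighbors a loop of weight $11-r$. Finally, increase the loop at each seed $z$ by an independent $\xi_z$ uniform on $[0,\beta]$.

To remove the loops, take twelve copies of this graph, including its seeds. Join the copies of a node with $r$ neighbors by an $(11-r)$-regular graph, dividing the loop weight equally among the new edges at each copy. The result is 11-regular and has $n_0=O(t)$ nodes. Every copy has the scores of the graph with loops, which we now analyze.

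*Labels.* Let $G=(D-\alpha W)^{-1}$. Then $\|G\|=O(1)$, and the score of seed $z$ at node $w$ is $(1-\alpha)\sqrt{D_wD_z}\,G_{wz}$.

At $\beta=0$ the channels are disconnected. By symmetry, the entry of $G$ between a left and a right leaf of one channel then has a single value $\psi$, and $\psi\ge2^{-O(m)}$. For $\beta>0$, the matrix $G$ changes by $O(\beta)$. The linear equations at $q_j$ and at the seed therefore give
$$f(q_j|l,\pm)=\frac{\alpha^2\beta^2}{1-\alpha}\big(\psi\langle a_{l,\pm},b_j\rangle+O(\beta)\big).$$
For a suitable $\beta=2^{-O(m)}$, node $q_j$ receives the label $(j,\operatorname{sgn}s_j)$.

*Margin.* Every score is at least $2^{-O(m)}$, as a single path shows. The scores of seeds $z\ne z'$ at a node $w$ differ by
$$(1-\alpha)\sqrt{D_w}\,G_{wz}\left(\sqrt{D_z}-\sqrt{D_{z'}}\,G_{wz'}/G_{wz}\right).$$
The variable $\xi_z$ enters $D-\alpha W$ only in the entry $(z,z)$. By Cramer's rule, $G_{wz'}/G_{wz}$ is affine in $\xi_z$. The bracket thus has second derivative at most $-1/12$, so it lies in $[-\epsilon,\epsilon]$ with probability $O(\sqrt\epsilon/\beta)$. By a union bound, with probability $0.99$ the margin is at least $2^{-O(m)}$, which is at least $2^{-t}$ for large $K_1$.

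*Counting bits.* Take $n/n_0$ independent components, each conditioned on this margin, and apply Lemma 1. Start the processors from left to right. Deliver messages depth first, so that each message is followed by everything it triggers.

In one component, each of the $m-2$ inner positions on the paths defines a cut of 120 edges. Alice knows the data on its left, and Bob the data on its right. Control crosses the cut only with a message, upon completion of a message, or once during start-up. So $B$ bits across the cut can be simulated with $O(B+1)$ bits.

Stop the simulation at 100 times the expected traffic. On an unconditioned input, Bob then finds all signs with probability at least $2/3-0.02$. By Lemma 7, the expected traffic across the cut is $\Omega(cm)$. The cuts are disjoint, so we may add these bounds, as in Tiwari (1987). The total is $\Omega(cm^2n/n_0)=\Omega(cnt)$.

*Upper bound.* Let $\rho=(1+\alpha)/2$. For each column $y$ of $Y$, start from $z_0=0$, and obtain $z_\tau$ by rounding $\alpha Sz_{\tau-1}+(1-\alpha)y$ to multiples of $\rho^\tau$. By induction, $z_\tau$ is within Euclidean distance $O(\sqrt n\rho^\tau)$ of the score vector.

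Each node sends its entry of the integer vector $\rho^{-\tau}z_\tau-\lfloor\rho^{-\tau}z_{\tau-1}\rfloor$, together with the parity of $\tau$. This vector has norm $O(\sqrt n)$, so a round costs $O(n)$ bits per label. After $O(t+\log n)$ rounds, all errors are below $2^{-t}/2$. □

## 4. Scope of the bounds

The theorems concern score computations and communicated bits. They do not bound running time on a random access machine. In particular, Theorem 2 does not charge for solving systems with $\hat S$, and its purpose is to show that Theorem 1 is sharp.

The hard instances have high-dimensional points with real coordinates, and their near ties are deliberate. We have not optimized the constants. The results are consistent with the speedups that Fujiwara and Irie measured on real data.

For $K^2c\log k\le k<Kct$, applying Theorem 1 with a smaller $t$ gives $\Omega(nk/\log k)$. In this range, reading every edge is optimal up to a factor $O(\log k)$. We do not determine the communication cost for $c>t$.

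## 5. Conclusions

Asking only for the labels does not remove the product $cnt$ from the worst-case cost of label propagation. Where Theorems 1 and 2 both apply and $k\le(ct)^{O(1)}$, the optimal number of score computations is $\Theta(cnt/\log(ct))$. On 11-NN graphs with $c\le t$ and $t\ge\log n$, the optimal communication is $\Theta(cnt)$ bits. Larger savings in these models must rely on properties of the data beyond the margin.
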